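# A predictive safety filter of nominal complexity whose error tolerance under two-sided constraints is optimal up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive safety filter protects a learning controller by keeping a backup plan that can be completed despite model errors. Known methods that optimize over all feedback laws for this purpose have exponential size, while tractable classes such as affine feedback can lose a factor of order $\sqrt N$ over $N$ steps. We consider linear time-varying systems with measured state and $q$ two-sided (slab or ellipsoidal) constraints. We prove that nominal model predictive control with an $\ell_p$ cost, $p\approx\ln q$, tolerates errors within a factor $O(\log q\,\log^2N)$ of the best causal controller. The same controller achieves this for every symmetric error set without knowing the set, and no such controller can avoid the factor $\log q$.

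For controllable time-invariant systems with compact two-sided constraints, this gives a filter that is safe at all times and, with a sufficient horizon, certifies the maximal safe set scaled by $(1-\epsilon)^2$. The condition is that some controller could tolerate errors larger by a polylogarithmic factor over $\epsilon$. For nonlinear systems with a terminal safe set and small linearization error, we obtain a polylogarithmic comparison with all policies that stay in the same tube around the plan.

## 1 Introduction

Reinforcement learning (RL) algorithms generally do not respect state and input constraints. The predictive safety filter (PSF) of Wabersich and Zeilinger (2021) addresses this by passing a learning input only if a backup plan leads from it to a known safe set. The plan is computed with the nominal model, and model errors are absorbed by tightened constraints. The online problem therefore has the size of nominal model predictive control (MPC). The tracking policy used in the analysis only has to exist.

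That analysis does not say how much this economy costs. Its admissible error is a sufficiently small number derived from Lyapunov constants and matrix norms, and it is not compared with the error that an ideal filter could handle. The gap determines how accurate a model must be before learning can start, and how far the learner may move from the data. The usual way to narrow it is to optimize over feedback policies, which either restricts their form or gives up scalability.

*Concept:* We keep the architecture of the PSF and change what it does when no new plan is found. It then replans with the nominal model and minimizes the sum of the $p$-th powers of all constrained deviations from the stored plan, with $p$ logarithmic in the number of constraints. This backup controller contains no feedback parametrization and no description of the uncertainty. We show that it nevertheless has the robustness of every other causal controller, up to logarithmic factors.

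*Contributions:* Theorem 4.1 proves this for linear time-varying dynamics, two-sided constraints and symmetric error sets. The factor is explicit and depends only on the number of constraints and the horizon. No stability, conditioning or sparsity is assumed. The theorem also covers joint chance constraints under any sign-symmetric error distribution, at the price of a further logarithmic factor in the risk.

Theorem 4.5 gives a PSF for nonlinear systems with a terminal safe set and small linearization error. Incremental stabilizability is replaced by a condition that is necessary, up to logarithms, for staying in the tube under all admissible errors. Theorem 4.6 treats controllable linear systems with compact two-sided constraints. It needs no terminal safe set and compares the filter with all safe controllers over an infinite horizon.

Section 5 shows that affine and other additive policies can lose a factor of order $\sqrt N$. It also shows that a factor of order $\log q$ is necessary for controllers that do not know the error set.

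*Discussion:* The benchmark treats errors as arbitrary elements of a set, or as sign-symmetric noise. A filter that identifies constant parameters may do better. Our results concern running a near-optimal filter, and they do not compute the largest tolerable error. They are statements about scaling, so existing certificates can be sharper for small problems.

## 2 Related Work

*Safety filters under uncertainty:* The filter of Wabersich and Zeilinger (2021) uses the tightening of Köhler et al. (2018). Later designs optimize affine feedback online (Leeman et al., 2023) or propagate the uncertainty of learned models (Frauenknecht et al., 2026; see Prajapat et al., 2025, for MPC). Oh et al. (2025) show that a least restrictive filter preserves the optimality of RL, assuming that such a filter is available.

*Optimal robust feedback and its approximation:* The best policy can be found by set iteration (Bertsekas and Rhodes, 1971; Shamma, 1996) or scenario trees (Scokaert and Mayne, 1998). Under chance constraints it can be approximated by gridding (Schmid et al., 2026). These methods grow exponentially in the dimension or the horizon. Tractable alternatives include affine policies (Goulart et al., 2006) and sums of responses to single errors (Raković et al., 2012).

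Nonlinear feedback can outperform linear feedback (Stoorvogel, 1995). For two-stage covering problems, the worst-case loss of affine policies is about the square root of the dimension (Bertsimas and Goyal, 2012), and at most logarithmic for budgeted error sets (El Housni and Goyal, 2021). We know of no earlier tractable controller with a polylogarithmic guarantee for general multistage dynamics and error sets, even under two-sided constraints.

*Nominal control and online algorithms:* Nominal MPC tolerates sufficiently small errors under regularity assumptions (Pannocchia et al., 2011). Yu et al. (2020) compare it with optimal policies for unconstrained quadratic costs.

Our proof uses three classical ideas. Greedy minimization of an $\ell_p$ norm comes from online load balancing (Awerbuch et al., 1995), where loads are nonnegative and only accumulate. Dyadic decomposition underlies the Rademacher–Menshov inequality and the logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970). For a single quadratic constraint, our argument essentially reduces to that bound. Averaging against random signs is the Rademacher projection of Banach space theory. The new step is a multiscale estimate for signed, revisable plans (Lemma A.2).

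## 3 Problem Statement

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\oplus$ for the Minkowski sum, and $z=(x,u)$. A set $\mathcal A$ is symmetric if $\mathcal A=-\mathcal A$.

Consider the system
$$x(k+1)=f(x(k),u(k))+e(k),\tag{1}$$
with a known differentiable model $f$ and model error $e(k)$. The state is measured, so $e(k)$ is known at time $k+1$. A filter receives a learning input $u_{\mathcal L}(k)$ and selects $u(k)$. It *certifies* the learning input if $u(k)=u_{\mathcal L}(k)$. For every learner, it must ensure
$$\Pr\big(z(k)\in\mathbb Z\ \text{ for all }k\ge0\big)\ge p_{\mathcal S},\tag{2}$$
where $\mathbb Z$ is the set of admissible state-input pairs. We describe the uncertainty by a confidence map, following Wabersich and Zeilinger (2021).

**Assumption 3.1.** A set-valued map $\mathcal E_{p_{\mathcal S}}$ is known such that, under any control law, $e(k)\in\mathcal E_{p_{\mathcal S}}(z(k))$ for all $k$ with probability at least $p_{\mathcal S}$.

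For a compact, convex, symmetric error set $\mathcal E$, let
$$\mathbb Z_c=\{z\in\mathbb Z:\mathcal E_{p_{\mathcal S}}(z)\subseteq\mathcal E\}$$
be the region where the model is trusted. We want a filter that works with $\mathcal E$ as large as possible.

To define the benchmark, consider deviations $\xi_i,\nu_i$ of the state and input from a plan, with dynamics
$$\xi_{i+1}=A_i\xi_i+B_i\nu_i+e_i,\qquad i=0,\dots,N-1.\tag{3}$$
Let $y=(y_1,\dots,y_q)$ be outputs that depend linearly on $(\xi_0,\dots,\xi_N,\nu_0,\dots,\nu_{N-1})$. Each $y_j$ may be a vector of any dimension. Let $\mathbb T$ be a terminal subspace, for example the whole state space or $\{0\}$. The *radius* of a trajectory is $\max_j\|y_j\|$ if $\xi_N\in\mathbb T$, and $\infty$ otherwise.

**Definition 3.2.** A *policy* consists of a fixed initial value $\xi_0$ and arbitrary maps $(e_0,\dots,e_{i-1})\mapsto\nu_i$. Given error sets $\mathcal E_0,\dots,\mathcal E_{N-1}$, the *optimal radius* $r^*$ is the infimum, over all policies, of the worst-case radius for $e_i\in\mathcal E_i$.

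Scaling all error sets scales $r^*$ by the same factor. A comparison of radii is therefore also a comparison of tolerable errors.

## 4 Predictive safety filter

We first analyze the backup controller for the dynamics (3). We then build the filter for nonlinear systems and strengthen the result for linear ones.

### 4.1 Nominal backup controller

Set
$$p=\max\{2,\ln q\},\qquad K=\lceil\log_2N\rceil,\qquad \kappa(q,N)=p\,(K+1)(K+4).\tag{4}$$
The controller starts with $\xi_0=0$ and $\nu_0=0$. At each time $i=1,\dots,N-1$, with the past fixed, it solves
$$\min_{\nu_i,\dots,\nu_{N-1}}\ \sum_{j=1}^q\|y_j\|^p\quad\text{s.t. (3) with }e_i=\dots=e_{N-1}=0,\quad \xi_N\in\mathbb T,\tag{5}$$
and applies $\nu_i$ from any minimizer. This is a smooth convex problem over a single input sequence.

**Theorem 4.1.** Let $\kappa=\kappa(q,N)$.

(a) Let the sets $\mathcal E_i$ be symmetric and $r^*<\infty$. For all errors $e_i\in\mathcal E_i$, problem (5) is feasible at every step and the closed-loop radius is at most $\kappa r^*$.

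(b) Let the errors be random, with a joint distribution that is unchanged when any one $e_i$ is replaced by $-e_i$. Suppose that some measurable policy has radius at most $s<\infty$ with probability at least $1-\delta$. Then, with probability at least $1-20(K+1)\delta$, problem (5) is feasible at every step and the closed-loop radius is at most $2\kappa s$.

The proof is in Appendices A.1–A.3. Since (5) does not depend on the error sets, part (a) can be applied after the fact with $\mathcal E_i=\{e_i,-e_i\}$. On every error sequence, the controller thus competes with a policy that knew all errors in advance up to their signs. Part (b) includes independent symmetric errors with heavy tails and arbitrary dependence among the components of each $e_i$.

The argument has two parts. First, split the horizon into blocks and run the competing policy with a random sign on each block of errors. Averaging yields one response per block, and the squares of these responses sum to at most the squared radius in every output.

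Second, the optimality conditions of (5) allow these unknown responses to replace the controller's own in the change of its cost. The loss then grows additively over the $K+1$ dyadic time scales.

### 4.2 Filter for nonlinear systems

Choose $\epsilon>0$ and tube cross-sections
$$\mathcal B=\{z:\|C_jz\|\le1,\ j\le q_0\},\qquad \mathcal B^t=\{x:\|C^t_jx\|\le1,\ j\le q_t\}.$$

**Assumption 4.2.** There are a set $\mathcal S^t$ and a terminal filter $\pi^t_{\mathcal S}$ that keeps (1) in $\mathbb Z$ for all time when started in $\mathcal S^t$.

Let $\bar{\mathbb Z}$ and $\bar{\mathcal S}^t$ be tightened sets with
$$\bar{\mathbb Z}\oplus\epsilon\mathcal B\subseteq\mathbb Z_c,\qquad \bar{\mathcal S}^t\oplus\epsilon\mathcal B^t\subseteq\mathcal S^t.\tag{6}$$
A *plan* is a sequence with $\mu_{i+1}=f(\mu_i,v_i)$ and $(\mu_i,v_i)\in\bar{\mathbb Z}$ for $i<N$, and $\mu_N\in\bar{\mathcal S}^t$. As in the original PSF, the online problem is
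$$\min\ \|u_{\mathcal L}(k)-v_0\|\quad\text{over all plans with }\mu_0=x(k).\tag{7}$$

Each plan defines a system (3), in which $A_i,B_i$ are the Jacobians of $f$ at $(\mu_i,v_i)$ and $\mathbb T$ is the whole space. Its outputs are $C_j(\xi_i,\nu_i)$ for $i<N$ and $C_j^t\xi_N$. In this subsection, $\kappa=\kappa(Nq_0+q_t,N)$.

**Algorithm 1.** At each time $k$:

1. If (7) returns a plan, store it, set $i=0$ and apply $v_0$.
2. Otherwise increase $i$ by one.
   - If $i<N$, solve (5) with $\xi_i=x(k)-\mu_i$ and apply $v_i+\nu_i$.
   - If $i\ge N$, apply $\pi^t_{\mathcal S}$.

We require the linearization error within the tube to be no larger than the model error.

**Assumption 4.3.** For all $z\in\bar{\mathbb Z}$ and $\Delta\in\epsilon\mathcal B$, we have $f(z+\Delta)-f(z)-\partial f(z)\Delta\in\mathcal E$.

This is trivial for linear models. Suppose that $\partial f$ is Lipschitz, $\mathcal B$ is bounded, and $\mathcal E$ contains a ball of radius proportional to $\epsilon$. The assumption then holds for all small $\epsilon$, because the remainder is $O(\epsilon^2)$.

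Call a plan *$\lambda$-trackable* if some causal controller for $x_{i+1}=f(x_i,u_i)+w_i$, $x_0=\mu_0$, ensures
$$(x_i,u_i)\in(\mu_i,v_i)+\epsilon\mathcal B\quad(i<N),\qquad x_N\in\mu_N+\epsilon\mathcal B^t$$
for all $w_i\in\lambda\mathcal E$.

**Assumption 4.4.** Every plan is $(2\kappa+1)$-trackable.

The tracking controller may be discontinuous, depend on the whole plan, and be arbitrarily expensive to evaluate. The filter never uses it. Any backup that stays in the tube for all errors in $\mathcal E$ requires $1$-trackability, so Assumption 4.4 is necessary for such backups up to the factor $2\kappa+1$.

**Theorem 4.5.** Let Assumptions 3.1 and 4.2–4.4 hold, and let (7) return a plan at $k=0$. Then Algorithm 1 satisfies (2) for every learner.

The proof is in Appendix A.4. It uses only the feasibility of the returned plans, so (7) may be solved locally.

### 4.3 Linear systems over an infinite horizon

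Let $f(x,u)=Ax+Bu$ with $(A,B)$ controllable, and let $\mathbb Z=\{z:\|C_jz\|\le1,\ j\le q_0\}$ be compact. Let $\mathcal S_\infty$ be the set of pairs $(x,u)$ that begin an infinite error-free trajectory in $\mathbb Z$, and let $\mathcal X_\infty$ be its projection onto the state. A filter that is safe for all errors in $\mathcal E$ cannot certify any pair outside $\mathcal S_\infty$.

Choose $N_0$ such that every $x\in\mathcal X_\infty$ can be steered to the origin in $N_0$ error-free steps within $2\mathbb Z$. Equivalently, nominal MPC with horizon $N_0$ and terminal set $\{0\}$ is feasible on $\frac12\mathcal X_\infty$. Such a horizon exists (Appendix A.5) and does not depend on $\mathcal E$.

For $\epsilon\in(0,1)$, use (7) with $\bar{\mathbb Z}=(1-\epsilon)\mathbb Z$ and $\bar{\mathcal S}^t=\{0\}$, and extend each plan by zeros. Replace Step 2 of Algorithm 1 as follows.

- Divide the time since the last stored plan into periods of $N_0$ steps.
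- For each period, run a copy of controller (5) on its own system (3), with horizon $2N_0$, outputs $C_j(\xi_i,\nu_i)$ and $\mathbb T=\{0\}$. Feed it the measured errors of that period, followed by $N_0$ zeros.
- Apply the planned input plus the inputs of the running copies.

At most two copies run at any time. Let $\kappa_0=\kappa(2N_0q_0,2N_0)$.

**Theorem 4.6.** In this setting, let Assumption 3.1 hold with $\mathbb Z_c=\mathbb Z$. Suppose that some causal controller, from some initial state, keeps (1) in $\mathbb Z$ forever for all errors in $(4\kappa_0/\epsilon)\mathcal E$.

(a) If (7) is feasible at $k=0$, the filter satisfies (2) for every learner.

(b) If $N\ge1+N_0\lceil\log_2(1/\epsilon)\rceil$, it certifies $u_{\mathcal L}(k)$ whenever $(x(k),u_{\mathcal L}(k))\in(1-\epsilon)^2\mathcal S_\infty$.

The proof is in Appendix A.5. For fixed $\epsilon$, the filter works up to a polylogarithmic factor below the error level at which safe operation becomes impossible. It solves at most three convex nominal problems per step and computes no invariant set.

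### 4.4 Design parameters

*Exponent and factor:* The exponent $p$ is fixed by (4), and no contraction rate has to be tuned. The bound grows slowly but is not small. For $N=50$ and $q=300$, it gives $\kappa\approx400$.

*Error set:* Theorem 4.1(a) holds with $2\kappa$ for nonsymmetric sets containing zero. Indeed, $\mathcal E_i$ then lies in the symmetric set $\mathcal E_i\oplus(-\mathcal E_i)$. Subtracting two copies of a policy shows that the optimal radius for these sets is at most $2r^*$.

*Falsification:* If a simulation of (5) with errors in symmetric sets $\mathcal E_i$ produces radius $s$, then $r^*\ge s/\kappa$. One bad run of this controller thus gives a lower bound for all controllers.

*Solver accuracy:* Suppose that each solve of (5) returns a feasible prediction whose outputs are each within $\tau$ of the optimal ones. Then Theorem 4.1(a) holds with the bound $\kappa(r^*+\sqrt N\tau)$, as shown in Appendix A.3.

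## 5 Examples

### 5.1 Additive policies lose a polynomial factor

Call a policy *additive* if each input is a sum of arbitrary functions of single past errors. This class includes all affine disturbance feedback.

**Proposition 5.1.** For every $n$ there is a system (3) with $n$ states, $N=n+1$, $q=O(n^2)$ and symmetric error sets, such that $r^*\le1$ while every additive policy has worst-case radius at least $\sqrt{n/3}$.

*Proof.* Take $h_1,\dots,h_q\in\{\pm1\}^n$ such that the coordinates of a uniformly chosen $h_j$ are unbiased and four-wise independent. This is possible with $q=O(n^2)$ (Alon et al., 1986). Put $F=\frac{\sqrt{3n}}q[h_1\cdots h_q]$.

For $i<n$, let $\xi_{i+1}=\xi_i+e_i$ with $e_i\in[-1,1]\,\omega_i$, where $\omega_0,\dots,\omega_{n-1}$ are the unit vectors. Let $\xi_{n+1}=\xi_n+F\nu_n$ and $\mathbb T=\{0\}$. The outputs are the $q$ entries of $\nu_n$.

For $X=\langle h_j,w\rangle$ with $j$ uniform, we have $\mathbb EX^2=\|w\|^2$ and $\mathbb EX^4\le3\|w\|^4$. Hölder's inequality gives $\mathbb E|X|\ge\|w\|/\sqrt3$. Hence $\|F^\top w\|_1\ge\sqrt n\|w\|\ge\|w\|_1$. Comparing support functions gives $[-1,1]^n\subseteq F[-1,1]^q$, so $r^*\le1$.

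Let $\nu_n=\sum_i\varphi_i(e_i)$ have finite worst-case radius, and put $a_i=\frac12(\varphi_i(\omega_i)-\varphi_i(-\omega_i))$. The terminal condition forces $Fa_i=-\omega_i$, so $\|a_i\|_1\ge q/\sqrt{3n}$. Some output $j$ therefore has $\sum_i|a_{ij}|\ge\sqrt{n/3}$. Under the errors $e_i=\sigma_i\omega_i$, it equals a constant plus $\sum_i\sigma_ia_{ij}$. A suitable choice of signs proves the claim. ∎

The same count applies to any tightening that reserves a separate margin for the response to each error. Controller (5) has radius at most $q^{1/p}<3$ in this example, since it makes a single $\ell_p$-minimal decision.

### 5.2 Limits for controllers that do not know the error set

The next construction adapts the load balancing bound of Azar et al. (1995).

**Proposition 5.2.** For $q=2^L$ and $N=L+1$ there is a system (3) with the following property. For every policy, there are symmetric error sets with $r^*\le1$ on which that policy has worst-case radius at least $\frac12\log_2q$.

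*Proof.* Let $\xi_i\in\mathbb R^q$, $A_i=I$, $B_0=0$ and $\mathbb T=\mathbb R^q$. The outputs are the entries of $\xi_N$. For $1\le i\le L$, the matrix $B_i$ has one column for each dyadic index set of size $2^{L-i+1}$. This column is $1$ on one half of the set, $-1$ on the other half, and zero elsewhere.

Assume that $\xi_0$ has nonnegative mean, and otherwise reverse all signs below. Let $J_0$ contain all indices. For $i\ge1$, let $J_i$ be a half of $J_{i-1}$ on which $\xi_i+B_i\nu_i$ has the larger mean. Choose $e_i=\frac12\mathbf 1_{J_i}$ for $i<L$ and $e_L=0$.

Since $B_{i+1}\nu_{i+1}$ has mean zero on $J_i$, the mean of $\xi_i+B_i\nu_i$ on $J_i$ rises by at least $\frac12$ per step. The entry of $\xi_N$ in $J_L$ is thus at least $L/2$.

For the sets $\mathcal E_i=\{\pm e_i\}$, another policy uses $\nu_{i+1}$ to turn $\pm e_i$ into $\pm\mathbf 1_{J_i\setminus J_{i+1}}$. These vectors have disjoint supports, so $r^*\le1$. ∎

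On this family, Theorem 4.1(a) is tight up to a factor $O((\log\log q)^2)$.

The restriction to two-sided constraints is also needed. Suppose that reserves $g_1,\dots,g_n\ge0$ with sum at most one must be fixed in advance, and that the $l$-th entry of the error must not exceed $g_l$ in magnitude. A policy that knows which single entry is uncertain tolerates magnitude $1$. Any fixed choice of reserves tolerates at most $1/n$ for some entry.

## 6 Conclusion

For linear dynamics with two-sided constraints, nominal replanning with an $\ell_p$ cost is as robust as the best causal feedback up to logarithmic factors. It gives a predictive safety filter of nominal complexity with a guarantee relative to the ideal filter. For nonlinear systems with small linearization error, it gives the corresponding guarantee for tubes around a plan. It remains open whether the factor $\log^2N$ can be reduced.

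## A Appendix

### A.1 Block responses from an arbitrary policy

Fix an error sequence $e$. For $0\le a<b\le N$, let $\mathcal R(a,b)$ be the set of outputs of trajectories of (3) such that

- $\xi_0=0$ and $\xi_N\in\mathbb T$;
- the errors equal $e_i$ for $a\le i<b$ and vanish otherwise;
- $\nu_0=\dots=\nu_a=0$.

Let $\mathcal V_i$ be the subspace of outputs of error-free trajectories with $\xi_0=0$, $\xi_N\in\mathbb T$ and $\nu_0=\dots=\nu_{i-1}=0$. Then $\mathcal V_0\supseteq\dots\supseteq\mathcal V_N=\{0\}$, and $\mathcal R(a,b)$ is either empty or a translate of $\mathcal V_{a+1}$.

Given a partition $0=a_0<\dots<a_L=N$ and signs $\sigma\in\{\pm1\}^L$, define $e^\sigma_i=\sigma_le_i$ for $a_{l-1}\le i<a_l$.

**Lemma A.1.** Suppose that a policy has radius at most $s<\infty$ on $e^\sigma$ for all $\sigma$ in a set $\mathcal G$ with $|\mathcal G|\ge\frac{19}{20}2^L$. Then there are $r^l\in\mathcal R(a_{l-1},a_l)$ with
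$$\sum_{l=1}^L\|r^l_j\|^2\le(2s)^2\quad\text{for all }j.$$
If $\mathcal G=\{\pm1\}^L$, then $2s$ can be replaced by $s$.

*Proof.* Let $\sigma$ be uniform on $\mathcal G$, and set
$$b_l=\mathbb E[\sigma_l\mid\sigma_1,\dots,\sigma_{l-1}],\qquad \zeta_l=\sigma_l-b_l.$$
The $\zeta_l$ are orthogonal, with $\mathbb E\zeta_l^2=1-\mathbb Eb_l^2\le1$. By Bessel's inequality, every random vector $Y$ satisfies
$$\sum_l\|\mathbb E[\zeta_lY]\|^2\le\mathbb E\|Y\|^2.\tag{8}$$
A sign with mean $b$ has relative entropy at least $b^2/2$ with respect to a fair sign. The chain rule for relative entropy gives
$$\beta^2:=\sum_l\mathbb Eb_l^2\le2\ln(2^L/|\mathcal G|)<0.11.$$

Define $G_{lm}=\mathbb E[\zeta_l\sigma_m]$. This matrix is upper triangular, because $\zeta_l$ is orthogonal to all functions of earlier signs. Moreover,
$$G_{lm}=\mathbb E[\zeta_l\zeta_m]+\mathbb E[\zeta_lb_m].$$
The first term is a diagonal matrix within $\beta^2$ of $I$. By (8), the second has Frobenius norm at most $\beta$. Thus $\|G-I\|\le\beta^2+\beta<\frac12$ in operator norm, and $\|G^{-1}\|\le2$. If $\mathcal G=\{\pm1\}^L$, then $\beta=0$ and $G=I$.

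Let $\chi(\sigma)$ be the trajectory of states, inputs and errors produced by the policy on $e^\sigma$. By linearity, $\chi^l=\mathbb E[\zeta_l\chi(\sigma)]$ is a trajectory of (3) that starts at zero and ends in $\mathbb T$. Its errors on block $m$ are $G_{lm}e_i$. Its inputs vanish for $i\le a_{l-1}$, since the policy's inputs at those times depend only on $\sigma_1,\dots,\sigma_{l-1}$.

The trajectory $\sum_m(G^{-1})_{lm}\chi^m$ therefore has errors $e_i$ on block $l$ and none elsewhere. Only terms with $m\ge l$ occur, so its inputs also vanish for $i\le a_{l-1}$. Its output $r^l$ lies in $\mathcal R(a_{l-1},a_l)$. Applying (8) to the policy's output $y_j$ gives $\sum_l\|r_j^l\|^2\le\|G^{-1}\|^2s^2$. ∎

### A.2 A maximal inequality for replanning

Let $\phi(w)=\|w\|^p/p$ and $\Phi(y)=\sum_j\phi(y_j)$. The Bregman divergence of $\phi$ is
$$D(w',w)=\phi(w')-\phi(w)-\langle\nabla\phi(w),w'-w\rangle\ge0.$$
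We use three facts:
$$D(w'',w)=D(w'',w')+D(w',w)+\langle\nabla\phi(w')-\nabla\phi(w),w''-w'\rangle,\tag{9}$$
$$\big(\|w'\|^{p/2}-\|w\|^{p/2}\big)^2\le p\,D(w',w),\tag{10}$$
$$\|\nabla\phi(w')-\nabla\phi(w)\|^2\le2pM^{p-2}D(w',w)\quad\text{if }\|w\|,\|w'\|\le M.\tag{11}$$

Identity (9) follows by expansion.

For (10), put $\alpha=\|w\|$ and $\eta=\|w'\|$. Then $pD(w',w)\ge\eta^p+(p-1)\alpha^p-p\alpha^{p-1}\eta$. The weighted AM–GM inequality gives $p\alpha^{p-1}\eta\le(p-2)\alpha^p+2(\alpha\eta)^{p/2}$, and (10) follows.

For (11), continue $\phi$ outside the ball of radius $M$ by $M^p/p+M^{p-1}(\|w\|-M)$. The resulting function is convex, and its gradient is Lipschitz with constant $(p-1)M^{p-2}$. For a convex function with $c$-Lipschitz gradient, the squared gradient difference is at most $2c$ times the Bregman divergence (Nesterov, 2004, Theorem 2.1.5).

For $h=0,\dots,K$, let $\mathcal P_h$ be the partition of $[0,N]$ at the multiples of $2^h$. Its last block may be shorter than the others.

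**Lemma A.2.** Let $y^0=0,y^1,\dots,y^N$ satisfy $\nabla\Phi(y^i)\perp\mathcal V_i$ for all $i$. Suppose that for every $h$ and every block $I=[a,b]\in\mathcal P_h$ there is a vector $r^{h,I}\in y^b-y^a+\mathcal V_{a+1}$, and that
$$\sum_{I\in\mathcal P_h}\|r_j^{h,I}\|^2\le s^2\quad\text{for all }j,h.\tag{12}$$
Then $\|y^i_j\|\le\kappa(q,N)\,s$ for all $i,j$.

*Proof.* Write $g^i=\nabla\Phi(y^i)$ and $M_j=\max_i\|y_j^i\|$. For $I=[a,b]$, put $\Delta^I=g^b-g^a$ and $D_j^I=D(y_j^b,y_j^a)$. Define
$$Q_h=\sum_{I\in\mathcal P_h}\sum_jD_j^I,\qquad \Lambda^2=2ps^2\sum_jM_j^{p-2}.$$
Let $I\mapsto I'$ be an injective map from a subset of $\mathcal P_h$ into $\mathcal P_h$. By (11), the Cauchy–Schwarz inequality and (12),
$$\sum_I\langle\Delta^I,r^{h,I'}\rangle\le\sum_{I,j}\big(2pM_j^{p-2}D_j^I\big)^{1/2}\|r_j^{h,I'}\|\le\Lambda\sqrt{Q_h}.\tag{13}$$

*Step 1: the finest scale.* Let $I=[i-1,i]$. Both $g^{i-1}$ and $g^i$ are orthogonal to $\mathcal V_i$. Adding the nonnegative divergences $D(y_j^{i-1},y_j^i)$ gives
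$$\sum_jD_j^I\le\langle\Delta^I,y^i-y^{i-1}\rangle=\langle\Delta^I,r^{0,I}\rangle.$$
Summing over $I$ and using (13) yields $\sqrt{Q_0}\le\Lambda$.

*Step 2: merging blocks.* Each block of $\mathcal P_{h+1}$ is either a block of $\mathcal P_h$ or the union of two such blocks $I=[a,b]$ and $I'=[b,c]$. In the second case, (9) gives
$$\sum_jD_j^{I\cup I'}=\sum_jD_j^I+\sum_jD_j^{I'}+\langle\Delta^I,y^c-y^b\rangle.$$
Both $g^a$ and $g^b$ are orthogonal to $\mathcal V_{b+1}$, so the last term equals $\langle\Delta^I,r^{h,I'}\rangle$. By (13),
$$Q_{h+1}\le Q_h+\Lambda\sqrt{Q_h}\le\big(\sqrt{Q_h}+\Lambda/2\big)^2.$$
Hence $\sqrt{Q_h}\le(1+h/2)\Lambda$ for all $h$.

*Step 3: closing the estimate.* The binary expansion of $i$ splits $[0,i]$ into at most one block from each $\mathcal P_h$. By (10) and $y^0=0$,
$$M_j^{p/2}\le\sum_{h=0}^K\Big(p\sum_{I\in\mathcal P_h}D_j^I\Big)^{1/2}.$$
Let $\bar M=(\sum_jM_j^p)^{1/p}$. The triangle inequality in the index $j$ gives
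$$\bar M^{p/2}\le\sum_{h=0}^K\sqrt{pQ_h}\le\sqrt p\,\Lambda\,\frac{(K+1)(K+4)}4.$$
By Hölder's inequality, $\Lambda\le\sqrt{2p}\,s\,q^{1/p}\bar M^{p/2-1}$. If $\bar M>0$, division gives
$$\bar M\le\frac{\sqrt2\,q^{1/p}}4\,p\,(K+1)(K+4)\,s\le\kappa(q,N)\,s,$$
because $q^{1/p}\le\exp(1)<2\sqrt2$. Since $M_j\le\bar M$, the claim follows. ∎

### A.3 Proof of Theorem 4.1

Suppose first that every $\mathcal P_h$ has responses $r^{h,I}\in\mathcal R(a,b)$, $I=[a,b]$, that satisfy (12).

Adding a trajectory with output in $\mathcal R(i-1,i)$ to the prediction made at time $i-1$ gives a feasible prediction at time $i$. By induction, (5) is always feasible and the realized trajectory ends in $\mathbb T$.

Let $y^i$ be the output predicted at time $i$, so that $y^0=0$ and $y^N$ is the realized output. The feasible outputs at time $i$ form $y^i+\mathcal V_i$, and optimality gives $\nabla\Phi(y^i)\perp\mathcal V_i$.

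The predictions at times $a<b$ share the inputs $\nu_0,\dots,\nu_a$, and their errors differ by $e_a,\dots,e_{b-1}$. Thus $y^b-y^a\in\mathcal R(a,b)$, and so $\mathcal R(a,b)=y^b-y^a+\mathcal V_{a+1}$. Lemma A.2 now bounds the radius by $\kappa s$.

*Part (a).* For $s>r^*$, take a policy with worst-case radius at most $s$. By symmetry, every $e^\sigma$ is an admissible error sequence. Lemma A.1 with $\mathcal G=\{\pm1\}^L$ gives (12) for each $\mathcal P_h$. Let $s$ decrease to $r^*$.

*Part (b).* Let $\psi_h(e)$ be the fraction of sign vectors for $\mathcal P_h$ on which the given policy has radius greater than $s$. Each $e^\sigma$ has the distribution of $e$, so $\mathbb E\psi_h\le\delta$. By Markov's inequality and a union bound, $\psi_h\le\frac1{20}$ for all $h$ with probability at least $1-20(K+1)\delta$. On this event, Lemma A.1 gives (12) with $2s$ in place of $s$. ∎

For inexact solves, let $\hat y^i$ be the returned prediction and $y^i$ the exact minimizer of the same problem. Then $y^b-\hat y^a\in\mathcal R(a,b)$. Lemma A.2 applies with the vectors $r^{h,I}+\hat y^a-y^a$, which satisfy (12) with $s+\sqrt N\tau$ in place of $s$.

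### A.4 Proof of Theorem 4.5

Fix a plan, and let $R_i(\Delta)$ be the remainder of Assumption 4.3 at $(\mu_i,v_i)$.

*Step 1: the linear benchmark.* Let errors $d_i\in2\kappa\mathcal E$ act on (3). Simulate the tracking controller of Assumption 4.4 on the nonlinear model with errors $w_i=d_i-R_i(\Delta_i)$, where $\Delta_i$ is the simulated state-input deviation from the plan.

If $w_0,\dots,w_{i-1}\in(2\kappa+1)\mathcal E$, then $\Delta_i\in\epsilon\mathcal B$. Assumption 4.3 then gives $w_i\in(2\kappa+1)\mathcal E$. By induction, the simulation stays in the tube, including at the terminal time.

The simulated deviations obey (3) with errors $d_i$, and the inputs are causal functions of these errors. This defines a policy of radius at most $\epsilon$. By scaling, $r^*\le\epsilon/\kappa$ for the error sets $2\mathcal E$.

*Step 2: the real system.* Work on the event of Assumption 3.1. Suppose that the plan was stored at time $k$ and has not been replaced. The real deviations obey (3) with errors $d_i=e(k+i)+R_i(\xi_i,\nu_i)$.

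Assume that $d_0,\dots,d_{i-1}\in2\mathcal E$, and extend this sequence by zeros. Theorem 4.1(a) and causality give $(\xi_i,\nu_i)\in\epsilon\mathcal B$. By (6), $z(k+i)\in\mathbb Z_c$, so $e(k+i)\in\mathcal E$. Assumption 4.3 then gives $d_i\in2\mathcal E$.

By induction, the constraints hold for all $i<N$ while the plan is in use. If it is not replaced, the same argument gives $\xi_N\in\epsilon\mathcal B^t$. Hence $x(k+N)\in\mathcal S^t$, and Assumption 4.2 applies until the next plan is stored.

A plan is stored at time zero, so all times are covered. The event has probability at least $p_{\mathcal S}$. ∎

### A.5 Proof of Theorem 4.6

*Existence of $N_0$.* Let $z_t=(x_t,u_t)$ be an infinite error-free trajectory in $\mathbb Z$, and put $\alpha_t=\max\{1-t/T,0\}$. The sequence $\alpha_tz_t$ obeys the dynamics with errors $(\alpha_{t+1}-\alpha_t)x_{t+1}$. By compactness, these errors are uniformly $O(1/T)$.

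Subtract the response of a deadbeat feedback to these errors. For a sufficiently large $T$ independent of $x_0$, the result is an error-free trajectory from $x_0$ in $2\mathbb Z$. It reaches the origin within $T+\dim x$ steps.

*Part (a).* Consider one period with errors in $(4\kappa_0/\epsilon)\mathcal E$. Run the assumed controller from its initial state for $N_0$ steps. It could continue forever with zero errors, so the resulting state lies in $\mathcal X_\infty$. This state can be steered to zero within $2\mathbb Z$ in the remaining $N_0$ steps.

This is a policy of radius at most $2$. By scaling, $r^*\le\epsilon/(2\kappa_0)$ when the errors of the period lie in $\mathcal E$. By Theorem 4.1(a), each copy fed with such errors stays in $\frac\epsilon2\mathbb Z$ and ends at zero.

By linearity, the real trajectory is the plan plus the sum of the copies. If all errors so far lie in $\mathcal E$, then
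$$z(k)\in(1-\epsilon)\mathbb Z\oplus\tfrac\epsilon2\mathbb Z\oplus\tfrac\epsilon2\mathbb Z=\mathbb Z.$$
On the event of Assumption 3.1, this gives $e(k)\in\mathcal E$. Induction proves (2).

*Part (b).* By scaling, it suffices to continue every pair in $(1-\epsilon)\mathcal S_\infty$ to the origin within $\mathbb Z$. After one step, the state lies in $\alpha\mathcal X_\infty$ with $\alpha=1-\epsilon$.

Consider a state $\alpha x$ with $x\in\mathcal X_\infty$ and $\frac12<\alpha<1$, and write
$$\alpha x=(2\alpha-1)x+(1-\alpha)x.$$
Let the first term follow a scaled infinite trajectory in $\mathbb Z$. Let the second follow a scaled trajectory to zero in $2\mathbb Z$. The sum stays in $\mathbb Z$, since $(2\alpha-1)+2(1-\alpha)=1$. After $N_0$ steps it lies in $(2\alpha-1)\mathcal X_\infty$, so $1-\alpha$ has doubled.

Once $\alpha\le\frac12$, a further $N_0$ steps reach the origin within $\mathbb Z$. The total is at most $1+N_0\lceil\log_2(1/\epsilon)\rceil$ steps. Problem (7) therefore has optimal value zero, and the learning input is certified. ∎
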